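\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\mm}{\boldsymbol{m}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\errdet}{\operatorname{err}^{\mathrm{det}}}
\newcommand{\errmc}{\operatorname{err}^{\mathrm{MC}}}

\title{A Short Proof of the Sampling Complexity Bounds\\ for Deep ReQU Approximation Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abdeljawad and Grohs bounded, from above and below, the best rate at which functions that are well approximated by ReQU networks can be recovered uniformly from point samples. We give a short, self-contained proof of both bounds, for deterministic and Monte Carlo methods and for general depth and coefficient growth. The hard functions come from a network that squares two numbers repeatedly and then compares them. One scaling identity controls both the height of these functions and the Lipschitz constant of an arbitrary network. The argument also lowers the upper bound on the rate by a factor of at least two and needs four layers instead of five.
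\end{abstract}

\section{Introduction}

Deep learning builds an approximation of an unknown function from finitely many of its values. Expressivity results, going back to the universal approximation theorem \cite{Cybenko}, show that good approximating networks exist, but they do not say how many values are needed to find one.

Grohs and Voigtlaender \cite{GV} studied this question on a variant of the neural network approximation spaces of \cite{GKNV}. For the ReLU activation they determined the optimal rate of uniform recovery on $[0,1]^d$. It never exceeds $1/d$, however well the target functions can be approximated. This \emph{theory-to-practice gap} has since been examined for fixed architectures \cite{BGV}, for $L^p$ errors and neural operators \cite{GLT}, and for $\tanh$ networks in finite precision \cite{GT}. Our subject is the theorem of Abdeljawad and Grohs \cite{AG}, which establishes the gap for the rectified quadratic unit (ReQU) $\varrho_2(t)=\max\{0,t\}^2$.

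The target class is the unit ball $U=U^{\alpha,\infty}_{\bl,\bc,\varrho_2}([0,1]^d)$ of an approximation space. Its elements are bounded by $1$ and, for every $n$, lie within uniform distance $n^{-\alpha}$ of the set of ReQU networks with at most $\bl(n)$ layers and at most $n$ nonzero weights, each of size at most $\bc(n)$. Let $\errdet(U)$ and $\errmc(U)$ be the suprema of all $\beta$ for which deterministic, respectively Monte Carlo, methods recover $U$ from $m$ samples with uniform error $O(m^{-\beta})$. The following is a special case of Theorems~\ref{thm:error} and~\ref{thm:hard}.

\begin{theorem}\label{thm:main}
Let $d\in\N$ and $\alpha>0$, and let $\bl,\bc:\N\to\N\cup\{\infty\}$ be non-decreasing. Assume that $\bl^\ast:=\sup_n\bl(n)$ satisfies $4\le\bl^\ast<\infty$, and that $\bc(n)\asymp n^\theta(\log(2n))^\kappa$ with $\theta\ge0$ and $\kappa\in\R$. Put $\gamma_\ast:=(2^{\bl^\ast}-1)(\theta+1/2)$. Then
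\[
\frac1d\cdot\frac{\alpha}{\alpha+\gamma_\ast}
\le\errdet(U)\le\errmc(U)
\le\frac8d\cdot\frac{\alpha}{2\alpha+\gamma_\ast}
\le\frac{64}d\cdot\frac{\alpha}{8\alpha+\gamma_\ast}.
\]
\end{theorem}

The outer bounds, for $\bl\ge5$, are \cite[Theorem~1.1]{AG}. Our Theorems~\ref{thm:error} and~\ref{thm:hard} likewise contain the general statements \cite[Theorems~4.2 and~5.1]{AG}, including the cases of unbounded depth and unconstrained weights. No result from the cited papers is used in the proofs.

Like \cite{AG}, we follow the plan of \cite{GV}: a Lipschitz estimate gives a recovery method on a grid, and narrow bumps placed between the sample points give hardness. Most of the work in \cite{AG} lies in two lemmas, and these are what we replace.

The first, \cite[Lemma~3.2]{AG}, implements a tall bump. It combines univariate bumps through a smoothed step function and carries the result through the layers with identity subnetworks. A large constant is built in a separate channel, and a final subnetwork multiplies the two. However, only the support and the height of the bump matter, so its shape need not be preserved. We square the two numbers $1+h^2$ and $1+|x-y|^2$ repeatedly and apply $\varrho_2$ to the difference. Squaring preserves their order, so the output vanishes for $|x-y|\ge h$. Squaring also amplifies any common factor, so the output can be made large. No step function, identity subnetwork or multiplication subnetwork is needed, and one construction covers all depths.

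The second, \cite[Lemma~4.1]{AG}, bounds the Lipschitz constant by alternating between $\ell^1$ and $\ell^\infty$ norms while tracking the range of each layer. We instead rescale the network so that all its matrices and biases have norm at most $1$. The scaling factor is already the required bound, up to a constant.

The elementary devices involved are known. Rescaling by homogeneity is standard for ReLU networks (see, e.g., \cite{Poggio}). Neurons are repeated to gain amplitude in \cite{GV,AG}, and repeated squaring produces the large constant in \cite{AG}. The identity $\varrho_2(t)+\varrho_2(-t)=t^2$ is used in \cite{LTY,AG}. The averaging in Section~\ref{sec:hard} is the usual argument of information-based complexity, as in \cite{GV,BGV}.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm on $[0,1]^d$, and $\dist$ for distance in the supremum norm. The constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $d,\alpha,\bl,\bc$ and on an auxiliary exponent $\gamma$, and on nothing else.

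\subsection{Organization of the paper}

Section~\ref{sec:setting} contains the definitions and the scaling identity. The bumps are constructed in Section~\ref{sec:bumps}. Section~\ref{sec:error} bounds the optimal order from below, and Section~\ref{sec:hard} bounds it from above.

\section{Sampling on neural network approximation spaces}\label{sec:setting}

The setting is that of \cite{AG}. Throughout, we fix $d\in\N$, $\alpha\in(0,\infty)$ and non-decreasing functions $\bl,\bc:\N\to\N\cup\{\infty\}$, and we put $\bl^\ast:=\sup_n\bl(n)$.

\subsection{Neural networks and their rescaling}

\begin{definition}
A \emph{network} with $L$ layers is a tuple $\Phi=((A_j,b_j))_{j=1}^L$ with $A_j\in\R^{N_j\times N_{j-1}}$, $b_j\in\R^{N_j}$, $N_0=d$ and $N_L=1$. Its \emph{weights} are the entries of all $A_j$ and $b_j$. Its \emph{realization} is the function $R\Phi(x):=z_L$, where
\[
z_1=A_1x+b_1,\qquad z_j=A_j\,\varrho_2(z_{j-1})+b_j\quad(2\le j\le L),
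\]
and $\varrho_2$ acts componentwise.
\end{definition}

Let $K>0$. Since $\varrho_2(Kt)=K^2\varrho_2(t)$, we have
\begin{equation}\label{eq:scale}
R\Phi_K=K^{2^L-1}\,R\Phi,
\qquad\text{where}\quad
\Phi_K:=\big((KA_j,\;K^{2^j-1}b_j)\big)_{j=1}^L .
\end{equation}
Indeed, passing to $\Phi_K$ multiplies $z_j$ by $K^{2^j-1}$. This follows by induction on $j$, because $1+2(2^{j-1}-1)=2^j-1$.

\subsection{Approximation spaces}

Let $\Sigma_n$ be the set of realizations of networks with at most $\bl(n)$ layers and at most $n$ nonzero weights, all of absolute value at most $\bc(n)$. These sets increase with $n$ and contain $0$. Scaling the last layer shows that $t\Sigma_n\subset\Sigma_n$ for $0\le t\le1$. For $u\in C([0,1]^d)$ put
\[
\Gamma(u):=\max\Big\{\|u\|_\infty,\ \sup_{n\in\N}n^\alpha\dist(u,\Sigma_n)\Big\},
\qquad
\|u\|_A:=\inf\{t>0:\Gamma(u/t)\le1\}.
\]
The approximation space $A^{\alpha,\infty}_{\bl,\bc,\varrho_2}([0,1]^d)$ is $\{u:\|u\|_A<\infty\}$, and its unit ball is $U:=\{u:\|u\|_A\le1\}$. Starting from $L^\infty$ gives the same space, since uniform limits of realizations are continuous. We have
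\begin{equation}\label{eq:ball}
U=\big\{u:\ \|u\|_\infty\le1\ \text{ and }\ \dist(u,\Sigma_n)\le n^{-\alpha}\text{ for all }n\in\N\big\}.
\end{equation}
To see this, note that the right side is the closed set $\{\Gamma\le1\}$, which is clearly contained in $U$. It is stable under multiplication by numbers in $[0,1]$. So if $u\in U$, it contains $u/t$ for all $t>1$, and therefore $u$.

With $K_n:=\bc(n)\sqrt n\in[1,\infty]$, the two growth exponents of \cite{AG} are
\begin{align*}
\gamma^\flat&:=\sup\big\{\gamma\ge0:\ \exists\,L\in\N_{\le\bl^\ast}\ \exists\,B>0\ \forall\,n\in\N:\ n^\gamma\le B\,K_n^{2^L-1}\big\},\\
\gamma^\sharp&:=\inf\big\{\gamma\ge0:\ \exists\,B>0\ \forall\,L\in\N_{\le\bl^\ast}\ \forall\,n\in\N:\ K_n^{2^L-1}\le B\,n^\gamma\big\}.
\end{align*}

\begin{remark}\label{rem:gamma}
Both exponents lie in $[1/2,\infty]$. If $\gamma^\sharp<\infty$, then every $\bc(n)$ is finite, and so is $\bl^\ast$, because $K_2>1$. Under the hypotheses of Theorem~\ref{thm:main} we have $K_n=n^{\theta+1/2+o(1)}$, so $\gamma^\flat=\gamma^\sharp=\gamma_\ast$. That theorem therefore follows from Theorems~\ref{thm:error} and~\ref{thm:hard}.
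\end{remark}

\subsection{Optimal orders of deterministic and Monte Carlo methods}

A \emph{deterministic method} with $m$ samples is a map $A(u)=Q(u(x_1),\dots,u(x_m))$ on $U$, with fixed points $x_i\in[0,1]^d$ and an arbitrary map $Q:\R^m\to C([0,1]^d)$. A \emph{Monte Carlo method} with $m$ samples is a family $(A_\omega)$ of deterministic methods, indexed by a probability space, in which $A_\omega$ uses $\mm(\omega)$ samples. The maps $\mm$ and $\omega\mapsto A_\omega(u)$, $u\in U$, must be measurable, and $\mathbb E[\mm]\le m$. Taking infima over such methods, set
\[
e_m^{\mathrm{det}}:=\inf_A\,\sup_{u\in U}\|u-A(u)\|_\infty,
\qquad
e_m^{\mathrm{MC}}:=\inf_{(A_\omega)}\,\sup_{u\in U}\mathbb E\,\|u-A_\omega(u)\|_\infty .
\]
The \emph{optimal order} $\errdet(U)$ is the supremum of all $\beta\ge0$ with $e_m^{\mathrm{det}}=O(m^{-\beta})$, and $\errmc(U)$ is defined in the same way from $e_m^{\mathrm{MC}}$. These are the orders of the embedding $\iota_\infty$ in \cite{AG}. The proofs below are unchanged if $Q$ may take values in $L^\infty$.

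A deterministic method is a Monte Carlo method, and $A=0$ is allowed. Hence
\begin{equation}\label{eq:trivial}
e_m^{\mathrm{MC}}\le e_m^{\mathrm{det}}\le1
\qquad\text{and}\qquad
0\le\errdet(U)\le\errmc(U).
\end{equation}

\section{Bump functions in ReQU approximation spaces}\label{sec:bumps}

For an integer $L\ge4$, a center $y\in[0,1]^d$ and a radius $h\in(0,1]$, define
\[
\vartheta_{h,y}(x):=\varrho_2\big((1+h^2)^p-(1+|x-y|^2)^p\big),
\qquad p:=2^{L-3}.
\]
Then $\vartheta_{h,y}(x)=0$ for $|x-y|\ge h$, and $\vartheta_{h,y}(y)\ge h^4$.

\begin{lemma}\label{lem:network}
Let $n\in\N$, $C\in[1,\infty)$ and $D:=6d+2L$. Then $C^{2^L-1}\,n^{2^{L-2}}\,\vartheta_{h,y}$ is the realization of a network with $L$ layers and at most $Dn$ nonzero weights, all in $[-C,C]$.
\end{lemma}

\begin{proof}
Consider the network that computes
\begin{align*}
z_1&=(1,\ h,\ x-y,\ y-x)\ \text{ repeated $n$ times},\\
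z_2&=n\,\big(1+h^2,\ 1+|x-y|^2\big),\\
z_j&=\varrho_2(z_{j-1})\qquad(3\le j\le L-2),\\
z_{L-1}&=(1,-1)\cdot\varrho_2(z_{L-2})=n^p\big((1+h^2)^p-(1+|x-y|^2)^p\big),\\
z_L&=\varrho_2(z_{L-1})=n^{2^{L-2}}\,\vartheta_{h,y}(x).
\end{align*}
The first layer has at most $(4d+2)n$ nonzero weights. Since $\varrho_2(t)+\varrho_2(-t)=t^2$, the two entries of $z_2$ are sums of $2n$ and of $(2d+1)n$ entries of $\varrho_2(z_1)$, respectively. The remaining layers have $2(L-3)+1$ nonzero weights. The total is at most $(6d+5)n+2L-5\le Dn$.

All weights lie in $[-1,1]$, and $b_j=0$ for $j\ge2$. So the rescaling \eqref{eq:scale} with $K=C$ multiplies every weight by $C$ and the realization by $C^{2^L-1}$.
\end{proof}

A network with $Dn$ weights belongs to $U$ once its height is at most $(Dn)^{-\alpha}$. We now choose $n$ so that the bump reaches this height, up to a constant.

\begin{lemma}\label{lem:bump}
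Let $\bl^\ast\ge4$ and $0<\gamma<\gamma^\flat$. For all $y\in[0,1]^d$ and $h\in(0,1]$ there is an $f\in U$ that vanishes for $|x-y|\ge h$ and satisfies $\|f\|_\infty\gtrsim h^{8\alpha/(2\alpha+\gamma)}$.
\end{lemma}

\begin{proof}
Choose a finite $L\le\bl^\ast$ such that $K_n^{2^L-1}\gtrsim n^\gamma$ for all $n$. As $K_n\ge1$, we may take $L\ge4$. Choose $n_0$ with $\bl(n_0)\ge L$. Neither choice depends on $h$ or $y$. Put
\[
n:=n_0\big\lceil h^{-8/(2\alpha+\gamma)}\big\rceil,
\qquad C:=\min\{\bc(n),n^\gamma\},
\qquad H:=C^{2^L-1}\,n^{2^{L-2}}.
\]
The minimum serves only to keep $C$ finite. For either value of $C$ we have $H^2\ge(C\sqrt n)^{2^L-1}\gtrsim n^\gamma$. By Lemma~\ref{lem:network} and the monotonicity of $\bl$ and $\bc$, the function $F:=H\vartheta_{h,y}$ lies in $\Sigma_{Dn}$. Since $h^4\asymp n^{-\alpha-\gamma/2}$,
\[
\|F\|_\infty\ge Hh^4\gtrsim n^{-\alpha}.
\]
Choose $t\in(0,1]$ so that $f:=tF\in\Sigma_{Dn}$ has norm
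\[
\|f\|_\infty=\min\{\|F\|_\infty,(Dn)^{-\alpha}\}\asymp n^{-\alpha}\asymp h^{8\alpha/(2\alpha+\gamma)}.
\]
For $k\ge Dn$ we have $\dist(f,\Sigma_k)=0$. For $k<Dn$ we have $\dist(f,\Sigma_k)\le\|f\|_\infty\le k^{-\alpha}$. Also $\|f\|_\infty\le1$, so $f\in U$ by \eqref{eq:ball}.
\end{proof}

\section{Error bounds for uniform recovery}\label{sec:error}

We now use the scaling identity in the opposite direction.

\begin{lemma}\label{lem:lip}
Let $\gamma^\sharp<\gamma<\infty$. Then $|F(x)-F(x')|\lesssim n^\gamma\,|x-x'|$ for all $n\in\N$, $F\in\Sigma_n$ and $x,x'\in[0,1]^d$.
\end{lemma}

\begin{proof}
By Remark~\ref{rem:gamma}, $\bl^\ast$ and $K_n$ are finite. Let $F=R\Phi$ as in the definition of $\Sigma_n$, with $L\le\bl^\ast$ layers. Every matrix and bias of $\Phi$ has Euclidean (Frobenius) norm at most $\bc(n)\sqrt n=K_n$. Since $K_n\ge1$, those of $\Psi:=\Phi_{1/K_n}$ have norm at most $1$.

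In any dimension and for any $r\ge2$, both $\varrho_2$ and the affine maps of $\Psi$ send the ball $\{|z|\le r\}$ into $\{|z|\le r^2\}$ and are $2r$-Lipschitz on it. The function $R\Psi$ is a composition of fewer than $2\bl^\ast$ such maps. Starting from $r=2\sqrt d$, we see that its Lipschitz constant on $[0,1]^d$ is bounded in terms of $d$ and $\bl^\ast$ alone. Finally, $F=K_n^{2^L-1}R\Psi$ by \eqref{eq:scale}, and $K_n^{2^L-1}\lesssim n^\gamma$.
\end{proof}

\begin{theorem}\label{thm:error}
If $\gamma^\sharp<\infty$, then
\[
\errmc(U)\ge\errdet(U)\ge\frac1d\cdot\frac{\alpha}{\alpha+\gamma^\sharp}.
\]
\end{theorem}

\begin{proof}
Fix $\gamma>\gamma^\sharp$ and put $s:=\alpha/(\alpha+\gamma)$. Let $u\in U$, let $x\ne x'$ be points of $[0,1]^d$, and take $n:=\lceil|x-x'|^{-1/(\alpha+\gamma)}\rceil\asymp|x-x'|^{-1/(\alpha+\gamma)}$. Approximating $u$ from $\Sigma_n$ and applying Lemma~\ref{lem:lip} gives
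\[
|u(x)-u(x')|\lesssim n^{-\alpha}+n^\gamma|x-x'|\asymp|x-x'|^s .
\]
For $m\ge2^d$, let $A(u)$ be the piecewise multilinear interpolant of $u$ on the uniform grid in $[0,1]^d$ with $\lfloor m^{1/d}\rfloor$ points per side. It is continuous and uses at most $m$ samples. The value $A(u)(x)$ is a convex combination of values of $u$ at points within distance $\lesssim m^{-1/d}$ of $x$. Hence $e_m^{\mathrm{det}}\lesssim m^{-s/d}$. Letting $\gamma\downarrow\gamma^\sharp$ and using \eqref{eq:trivial} proves the theorem.
\end{proof}

\section{Hardness of uniform recovery}\label{sec:hard}

It remains to observe that $m$ samples miss at least half of any $2m$ disjoint bumps.

\begin{theorem}\label{thm:hard}
If $\bl^\ast\ge4$, then
\[
\errdet(U)\le\errmc(U)
\le\frac8d\cdot\frac{\alpha}{2\alpha+\gamma^\flat}
\le\frac{64}d\cdot\frac{\alpha}{8\alpha+\gamma^\flat},
\]
where both bounds are read as $0$ if $\gamma^\flat=\infty$.
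\end{theorem}

\begin{proof}
The first inequality is in \eqref{eq:trivial}, and the last holds because $8(2\alpha+\gamma^\flat)\ge8\alpha+\gamma^\flat$. For the middle one, fix $0<\gamma<\gamma^\flat$ and $m\in\N$. Divide $[0,1]^d$ into $N^d\ge2m$ equal cubes, where $N:=\lceil(2m)^{1/d}\rceil$. Their inscribed open balls are disjoint and have radius $h=1/(2N)\asymp m^{-1/d}$. Lemma~\ref{lem:bump} therefore gives $f_1,\dots,f_{2m}\in U$, at most one of which is nonzero at any point, with
\[
\varepsilon:=\min_i\|f_i\|_\infty\gtrsim m^{-\frac8d\cdot\frac{\alpha}{2\alpha+\gamma}} .
\]

Let $(A_\omega)$ be a Monte Carlo method with $m$ samples, and let $e:=\sup_{u\in U}\mathbb E\,\|u-A_\omega(u)\|_\infty$. For each $\omega$, at least $2m-\mm(\omega)$ of the $f_i$ vanish at all sample points of $A_\omega$. For these $A_\omega(f_i)=A_\omega(0)$, so the triangle inequality yields
\[
\sum_{i=1}^{2m}\Big(\|f_i-A_\omega(f_i)\|_\infty+\|0-A_\omega(0)\|_\infty\Big)
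\ge\big(2m-\mm(\omega)\big)\,\varepsilon .
\]
Since $0\in U$, taking expectations gives $4me\ge m\varepsilon$. Thus $e_m^{\mathrm{MC}}\ge\varepsilon/4$. As $m$ was arbitrary, $\errmc(U)\le\frac8d\cdot\frac{\alpha}{2\alpha+\gamma}$. Letting $\gamma\uparrow\gamma^\flat$ completes the proof.
\end{proof}

\end{document}
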